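\documentclass[10pt,english]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=red,citecolor=blue}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cond}{\mathrm{cond}}

\begin{document}

\title{An Elementary Derivation of the Convergence Regions of\\ Accelerated Gradient Descent under Regularity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many nonconvex loss functions satisfy the Regularity Condition (RC). Xiong, Chi, Hu and Zhang found analytical parameter regions in which the Heavy-ball and Nesterov methods converge linearly on every such function. Their proof, like the later one for Heavy-ball by the circle criterion, rests on a frequency domain stability theorem. This paper gives a direct proof. When RC is written in terms of sums and differences of consecutive iterates, expanding one inner product displays a Lyapunov function, and only two $2\times2$ determinants remain to be checked. The argument treats both methods at once and uses no result from control theory. The same expansion shows that the resulting condition is also necessary in dimension at least two. In particular, certain endpoints in the original statements must be removed.
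\end{abstract}

\section{Introduction}

Momentum methods are often analyzed as linear systems in feedback with a gradient that obeys a quadratic constraint. This viewpoint was developed in \cite{lessard}, where convergence is certified by solving a linear matrix inequality (LMI) numerically. Among the simplest constraints is the Regularity Condition (RC) of \cite{candes}. It is equivalent to a sector bound and does not require convexity.

Xiong, Chi, Hu and Zhang \cite{xiong} obtained analytical convergence regions under RC for accelerated gradient descent (AGD), in particular for Heavy-ball (HB) and Nesterov's accelerated gradient (NAG). They shift the feedback loop by a slack variable, determine when the shifted system is Schur stable, apply the Kalman-Yakubovich-Popov (KYP) lemma, and solve the resulting frequency domain inequality (FDI) in three cases for HB and five for NAG. Ugrinovskii, Petersen and Shames \cite{ups} gave a shorter derivation of the HB region, with asymptotic convergence as the conclusion. It invokes the circle criterion, \v{S}iljak's test for positive realness, the Jury test and Schur-Cohn-Marden root counting. That approach was extended to methods with a look-ahead step in \cite{wu}. For a sector with lower slope zero, Moalemi and Forbes \cite{moalemi} solved a passivity LMI explicitly through its principal minors, and deduced convergence without a rate under an additional assumption.

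This paper proves the main results of \cite{xiong}, namely Theorems 1 and 2 there and the general convergence condition behind them, by elementary algebra. RC says that the inner product of two vectors is nonpositive. In suitable coordinates, that inner product is visibly the increment of one quadratic form plus a second quadratic form. Both forms are positive definite when the step size is stable on quadratics and one further inequality holds. The Lyapunov function, whose existence is what the KYP lemma supplies in \cite{xiong}, is thus given by a single formula on the whole region. No loop shift, eigenvalue computation or Fourier analysis is needed.

Several ingredients are classical. Our coordinates are the time domain form of the bilinear (Tustin) transform. The Lyapunov function has the familiar shape of the energy of a damped oscillator with a position-velocity cross term, and it is used through a dissipation inequality as in \cite{hulessard}. Our inequality is the strict form of the test for a biquadratic impedance to be positive real, which is well known in network synthesis (see \cite[Section III]{chen}). The contribution here is to combine these ideas into a short self-contained proof. In the converse, planar rotating trajectories are borrowed from lower bounds for HB such as \cite{goujaud}, and the interpolation of gradients by small perturbations of a quadratic follows \cite{guille}.

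Section 2 recalls RC and the algorithms. Section 3 derives the key identity and the convergence condition. Section 4 reads off the regions of HB and NAG and shows that the condition is exact. Section 5 treats local RC. The appendix compares our statements with those of \cite{xiong} and contains the proofs.

\section{Problem background}

We minimize a possibly nonconvex function $f:\mathbb{R}^n\to\mathbb{R}$.

\subsection{Regularity Condition}

\begin{defn}[Regularity Condition \cite{candes,xiong}]
Let $\mu,\lambda>0$ and let $x^\star$ be a minimizer of $f$. We say that $f$ satisfies RC$(\mu,\lambda)$ if, for all $z\in\mathbb{R}^n$,
\begin{equation}\label{eq:RC}
\ip{\nabla f(z)}{z-x^\star}\ge\frac{\mu}{2}\|\nabla f(z)\|^2+\frac{\lambda}{2}\|z-x^\star\|^2 .
\end{equation}
\end{defn}

The Cauchy-Schwarz inequality forces $\mu\lambda\le1$, which we assume throughout. Put
\[
m=\frac{1-\sqrt{1-\mu\lambda}}{\mu},\qquad L=\frac{1+\sqrt{1-\mu\lambda}}{\mu}.
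\]
Then $0<m\le1/\mu\le L$, $\mu(m+L)=2$ and $\mu mL=\lambda$. Hence \eqref{eq:RC} is the sector bound
\begin{equation}\label{eq:sector}
\ip{m(z-x^\star)-\nabla f(z)}{L(z-x^\star)-\nabla f(z)}\le0 .
\end{equation}
Our convergence proofs use no other property of $\nabla f$.

\subsection{Accelerated gradient descent methods}

Given $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and arbitrary $z_{-1},z_0\in\mathbb{R}^n$, the general AGD method is
\begin{equation}\label{eq:AGD}
y_k=z_k+\beta_2(z_k-z_{k-1}),\qquad z_{k+1}=z_k+\beta_1(z_k-z_{k-1})-\alpha u_k,
\end{equation}
with $u_k=\nabla f(y_k)$. HB is the case $(\beta_1,\beta_2)=(\beta,0)$ and NAG is the case $\beta_1=\beta_2=\beta$. We write $\phi_k=(z_k,z_{k-1})$ and $\phi_*=(x^\star,x^\star)$.

\section{A time domain view on the convergence of AGD under RC}

\subsection{AGD in terms of sums and differences}

Define
\[
p_k=z_k+z_{k-1}-2x^\star,\qquad q_k=z_k-z_{k-1},
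\]
so that $\|p_k\|^2+\|q_k\|^2=2\|\phi_k-\phi_*\|^2$. For a fixed $k$, take sums and differences once more:
\[
s=p_{k+1}+p_k,\qquad v=p_{k+1}-p_k=q_{k+1}+q_k,\qquad w=q_{k+1}-q_k .
\]
These vectors play the roles of position, velocity and acceleration. With $\Delta X_k=X_{k+1}-X_k$, they obey exact product rules:
\begin{equation}\label{eq:rules}
\ip{s}{v}=\Delta\|p_k\|^2,\qquad \ip{v}{w}=\Delta\|q_k\|^2,\qquad \ip{s}{w}+\|v\|^2=2\Delta\ip{p_k}{q_k}.
\end{equation}
Since $s-w=4(z_k-x^\star)$, $v-w=2q_k$ and $v+w=2q_{k+1}$, the recursion \eqref{eq:AGD} reads
\[
4(y_k-x^\star)=s+2\beta_2v-(1+2\beta_2)w,\qquad -2\alpha u_k=(1-\beta_1)v+(1+\beta_1)w .
\]
Therefore the two factors of \eqref{eq:sector} at $z=y_k$ are given by
\begin{equation}\label{eq:factor}
4\alpha\big(t(y_k-x^\star)-u_k\big)=a_ts+b_tv+c_tw,\qquad t\in\{m,L\},
\end{equation}
where
\[
a_t=\alpha t,\qquad b_t=2(1-\beta_1+\alpha t\beta_2),\qquad c_t=2(1+\beta_1)-\alpha t(1+2\beta_2).
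\]
Note that $a_t,b_t>0$ and $c_m\ge c_L$.

\subsection{Convergence analysis via one identity}

We now multiply the two factors. Abbreviate
\[
A=a_ma_L,\qquad B=b_mb_L,\qquad C=c_mc_L,\qquad E=a_mc_L+a_Lc_m,
\]
and, for a real number $\theta$, let
\[
P=\begin{bmatrix}a_mb_L+a_Lb_m&\theta\\ \theta&b_mc_L+b_Lc_m\end{bmatrix}.
\]
The inner product of the two vectors \eqref{eq:factor} is
\[
A\|s\|^2+B\|v\|^2+C\|w\|^2+E\ip{s}{w}+P_{11}\ip{s}{v}+P_{22}\ip{v}{w}.
\]
Add and subtract $\theta(\ip{s}{w}+\|v\|^2)$ and apply \eqref{eq:rules}. This gives the key identity
\begin{equation}\label{eq:key}
16\alpha^2\ip{m(y_k-x^\star)-u_k}{L(y_k-x^\star)-u_k}=V_{k+1}-V_k+W_k,
\end{equation}
where
\begin{align*}
V_k&=P_{11}\|p_k\|^2+2\theta\ip{p_k}{q_k}+P_{22}\|q_k\|^2,\\
W_k&=A\|s\|^2+(E-\theta)\ip{s}{w}+C\|w\|^2+(B-\theta)\|v\|^2 .
\end{align*}
Under RC the left side of \eqref{eq:key} is nonpositive. It remains to choose $\theta$ so that both forms are positive definite, which takes a few lines (Appendix \ref{app:main}) and yields the following result.

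\begin{prop}\label{prop:main}
Suppose that
\begin{equation}\label{eq:cond}
c_L>0\qquad\text{and}\qquad b_mb_L>\big(\sqrt{a_Lc_m}-\sqrt{a_mc_L}\big)^2 .
\end{equation}
Then there are $\theta$ and $\rho\in(0,1)$, depending only on $(\alpha,\beta_1,\beta_2,\mu,\lambda)$, such that $P\succ0$ and, for every $f$ satisfying RC$(\mu,\lambda)$ and every initialization,
\begin{equation}\label{eq:linear}
\|\phi_k-\phi_*\|\le\sqrt{\cond(P)}\,\rho^k\,\|\phi_0-\phi_*\|\qquad\text{for all }k\ge0 .
\end{equation}
Here $\cond(P)$ is the ratio of the largest to the smallest eigenvalue of $P$.
\end{prop}

\begin{rem}
The second inequality in \eqref{eq:cond} can be written as $B>E-2\sqrt{AC}$. The first is the usual stability limit for a quadratic of curvature $L$, namely
\[
\alpha<\bar\alpha:=\frac{2(1+\beta_1)}{L(1+2\beta_2)}=\frac{2(1+\beta_1)(1-\sqrt{1-\mu\lambda})}{\lambda(1+2\beta_2)}.
\]
\end{rem}

\section{Convergence conditions of AGD}

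Condition \eqref{eq:cond} is already an analytical convergence region. In this section we express it in the terms used in \cite{xiong}.

\subsection{Stability regions of HB and NAG}

Let
\begin{align*}
\ell&=\mu(1-\beta_1)^2-\alpha\big(1+\beta_1-2\beta_2(1-\beta_1)\big)+\lambda\alpha^2\beta_2(1+\beta_2),\\
r&=\mu\beta_1-\alpha\beta_2,\qquad\qquad h(\tau)=\lambda\alpha^2+4\ell\tau+16r\tau^2 .
\end{align*}

\begin{lem}\label{lem:tests}
Condition \eqref{eq:cond} holds if and only if $c_m>0$ and $h>0$ on $[0,1]$. Moreover, it holds in each of the following cases:
\begin{enumerate}
\item[(i)] $c_L>0$ and $\ell+8r\le0$;
\item[(ii)] $c_m>0$, $r\ge0$ and $\ell+2\alpha\sqrt{\lambda r}>0$.
\end{enumerate}
\end{lem}

The first assertion identifies \eqref{eq:cond} with the general condition of \cite[Lemma 4]{xiong}. Cases (i) and (ii) give the two pieces of each region below.

\begin{thm}\label{thm:HB}
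Let $f$ satisfy RC$(\mu,\lambda)$, let $\beta\in(0,1)$, and put
\[
H_1=\frac{\mu(1+6\beta+\beta^2)}{1+\beta},\qquad H_2=\frac{\mu(1-\beta)^2}{1+\beta-2\sqrt{\mu\lambda\beta}} .
\]
Then HB converges linearly to $x^\star$, in the sense of \eqref{eq:linear}, whenever
\[
H_1\le\alpha<\frac{2(1+\beta)(1-\sqrt{1-\mu\lambda})}{\lambda}\qquad\text{or}\qquad 0<\alpha<H_2 .
\]
\end{thm}

For NAG we have $r=\beta(\mu-\alpha)$, and we regard
\begin{equation}\label{eq:NAGpoly}
\begin{aligned}
\ell&=\lambda\beta(1+\beta)\alpha^2-(1-\beta+2\beta^2)\alpha+\mu(1-\beta)^2,\\
\ell+8r&=\lambda\beta(1+\beta)\alpha^2-(1+7\beta+2\beta^2)\alpha+\mu(1+6\beta+\beta^2)
\end{aligned}
\end{equation}
as quadratic polynomials in $\alpha$.

\begin{thm}\label{thm:NAG}
Let $f$ satisfy RC$(\mu,\lambda)$ and let $\beta\in(0,1)$. Let $N_0$ and $N_1$ be the smaller roots of $\ell$ and $\ell+8r$, respectively, and let $N_2$ be the least solution $\alpha\ge N_0$ of the quartic equation $\ell^2=4\lambda\alpha^2r$. These numbers exist, and NAG converges linearly to $x^\star$, in the sense of \eqref{eq:linear}, whenever
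\[
N_1\le\alpha<\frac{2(1+\beta)(1-\sqrt{1-\mu\lambda})}{\lambda(1+2\beta)}\qquad\text{or}\qquad 0<\alpha<N_2 .
\]
\end{thm}

\subsection{Can the condition be relaxed?}

The next result is not used in the convergence proofs. It shows that they lose nothing.

\begin{prop}\label{prop:converse}
Let $n\ge2$ and suppose that \eqref{eq:cond} fails. Then there are a continuously differentiable $f$ satisfying RC$(\mu,\lambda)$ and an initialization for which $\|z_k-x^\star\|$ is not $O(\rho^k)$ for any $\rho\in(0,1)$.
\end{prop}

\begin{rem}\label{rem:printed}
Theorems \ref{thm:HB} and \ref{thm:NAG} contain \cite[Theorems 1 and 2]{xiong} up to two corrections, both detailed in Appendix \ref{app:compare}. First, the printed regions include some upper endpoints, although the KYP argument there needs a strict FDI. Linear convergence fails for $n\ge2$ at every point that we omit. Second, the printed definition of $N_2$ uses the polynomial of HB where that of NAG is meant. However that definition is read, Propositions \ref{prop:main} and \ref{prop:converse} show that \eqref{eq:cond} covers every parameter choice for which the conclusion of \cite{xiong} holds in all dimensions.
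\end{rem}

\subsection{Numerical example}

Take $\mu=\lambda=0.5$ and $\alpha=0.1$, as in the experiment of \cite{xiong}. The inequality $B>E-2\sqrt{AC}$ reads, after rounding, $0.672>0.657$ for HB with $\beta=0.59$, and $0.746>0.729$ for NAG with $\beta=0.69$. Lyapunov functions are obtained with $\theta=0.66$ and $\theta=0.74$, respectively.

With the same $\mu$ and $\lambda$, consider HB with $\beta=1/4$ and $\alpha=3/8$. Here $\alpha=H_2<H_1=41/40$, so this point lies in the region printed in \cite{xiong}. But $A=9/64$, $B=9/4$, $C=169/64$ and $E=111/32$. Thus $B=E-2\sqrt{AC}$, and Proposition \ref{prop:converse} applies.

\section{Local Regularity Condition}

Suppose now that $x^\star$ is a local minimizer and that \eqref{eq:RC} holds only on $\mathcal{N}_\epsilon=\{z:\|z-x^\star\|\le\epsilon\|x^\star\|\}$. Step $k$ of our argument uses RC only at $y_k$. The localization of \cite[Theorem 3]{xiong} therefore carries over, now with an explicit matrix.

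\begin{thm}\label{thm:local}
Assume \eqref{eq:cond}, and take $P$ and $\rho$ from the proof of Proposition \ref{prop:main}. If \eqref{eq:RC} holds on $\mathcal{N}_\epsilon$ and $z_{-1},z_0\in\mathcal{N}_{\epsilon/\sqrt{10\,\cond(P)}}$, then $y_k\in\mathcal{N}_\epsilon$ for all $k\ge0$ and \eqref{eq:linear} holds.
\end{thm}

\section{Conclusions}

The convergence regions of AGD under RC follow from the identity \eqref{eq:key} and the choice of one scalar. This gives an explicit Lyapunov function for every method of the form \eqref{eq:AGD} that satisfies \eqref{eq:cond}. In dimension at least two, no other parameter choice guarantees linear convergence.

\appendix

\section{Our regions vs the printed regions}\label{app:compare}

\textbf{General AGD.} Since $1/m=(1+\sqrt{1-\mu\lambda})/\lambda$, the restriction (18) of \cite{xiong} is $c_m>0$. The left side of the FDI (21) there is
\[
-\lambda\alpha^2-2\ell(1-\cos\omega)-4r(1-\cos\omega)^2=-h\Big(\frac{1-\cos\omega}{2}\Big).
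\]
By Lemma \ref{lem:tests}, the two conditions together are equivalent to \eqref{eq:cond}.

\textbf{The thresholds.} Our $H_1$ and $N_1$ are those of \cite{xiong}. The number $H_2$ is given there as the larger root of
\[
\big(4\mu\lambda\beta-(1+\beta)^2\big)\alpha^2+2\mu(1+\beta)(1-\beta)^2\alpha-\mu^2(1-\beta)^4
=4\mu\lambda\beta\alpha^2-\big(\mu(1-\beta)^2-\alpha(1+\beta)\big)^2 .
\]
Factoring the difference of squares gives our formula.

The number $N_2$ is described in \cite{xiong} by $\alpha\ge N_0$ and $g(S)=0$, where $S=1+\ell/(4r)$ is the vertex of the FDI of NAG in the variable $\cos\omega$. The function printed as $g$ is the polynomial of HB, whereas case 3(c) of the proof there calls for the value of the NAG polynomial at its own vertex. Up to sign, this value is $h(-\ell/(8r))=\lambda\alpha^2-\ell^2/(4r)$, which gives our quartic equation.

\textbf{The endpoints.} The second pieces of the printed regions are $0<\alpha\le\min\{H_1,H_2\}$ and $0<\alpha\le\min\{N_1,N_2\}$. The first pieces agree with ours, except that $\alpha=\bar\alpha$ is allowed for HB. So a printed point that we omit satisfies
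\[
\alpha=\bar\alpha,\qquad\text{or}\qquad\alpha=H_2\le H_1,\qquad\text{or}\qquad\alpha=N_2\le N_1 .
\]
In the first case $c_L=0$. In the other two, the proofs of Theorems \ref{thm:HB} and \ref{thm:NAG} show that $r\ge0$, $\ell=-2\alpha\sqrt{\lambda r}$ and $\ell+8r\ge0$. If $r>0$, then $h$ vanishes at $-\ell/(8r)\in(0,1]$. If $r=0$, then the method is NAG, $\alpha=\mu=N_1$ and $\ell=0$. This forces $\mu\lambda=1$ and $\alpha<\bar\alpha$, so the point was not omitted. Hence \eqref{eq:cond} fails at every omitted point, and Proposition \ref{prop:converse} applies.

\section{Proof details}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

By \eqref{eq:cond}, all six numbers $a_t,b_t,c_t$ are positive and $0\le E-2\sqrt{AC}<B$. Choose $\theta$ with
\[
E-2\sqrt{AC}<\theta<\min\{B,E\}.
\]
Then $B-\theta>0$ and $(E-\theta)^2<4AC$, so $W_k$ is a positive definite form in $(s,v,w)$. Also $P\succ0$, because $P_{11}>0$ and
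\begin{equation}\label{eq:det}
P_{11}P_{22}=BE+a_mc_mb_L^2+a_Lc_Lb_m^2>BE>\theta^2 .
\end{equation}
As $2p_k=s-v$ and $2q_k=v-w$, $V_k$ is also a quadratic form in $(s,v,w)$. Hence $W_k\ge(1-\rho^2)V_k$ for some $\rho\in(0,1)$. Both forms act coordinatewise, so $\rho$ does not depend on $n$. Now \eqref{eq:sector} and \eqref{eq:key} give
\[
V_{k+1}\le V_k-W_k\le\rho^2V_k .
\]
Since $2\lambda_{\min}(P)\|\phi_k-\phi_*\|^2\le V_k\le2\lambda_{\max}(P)\|\phi_k-\phi_*\|^2$, the bound \eqref{eq:linear} follows. \qed

\subsection{Proof of Lemma \ref{lem:tests}}

From $\mu(m+L)=2$ and $\mu mL=\lambda$ we get
\begin{align*}
\mu A&=\lambda\alpha^2,\\
\mu B&=4\mu(1-\beta_1)^2+8\alpha\beta_2(1-\beta_1)+4\lambda\alpha^2\beta_2^2,\\
\mu C&=4\mu(1+\beta_1)^2-4\alpha(1+\beta_1)(1+2\beta_2)+\lambda\alpha^2(1+2\beta_2)^2,\\
\mu E&=4\alpha(1+\beta_1)-2\lambda\alpha^2(1+2\beta_2).
\end{align*}
Thus $4\ell=\mu(B-E-2A)$ and $16r=\mu(A-B+E+C)$. In particular $h(1)=\mu c_mc_L$, so either side of the claimed equivalence implies $c_m\ge c_L>0$. In that case
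\[
h(\tau)/\mu=\big(\sqrt A\,(1-\tau)-\sqrt C\,\tau\big)^2+\big(B-E+2\sqrt{AC}\big)\tau(1-\tau).
\]
The square vanishes at exactly one point, which lies in $(0,1)$. So $h>0$ on $[0,1]$ if and only if $B>E-2\sqrt{AC}$, which proves the equivalence.

In case (i), $\mu(2C+E-B)=4(\ell+8r)\le0$, so $B>E$. In case (ii),
\[
h(\tau)=\big(\alpha\sqrt\lambda-4\sqrt r\,\tau\big)^2+4\big(\ell+2\alpha\sqrt{\lambda r}\big)\tau
\]
is positive for all $\tau\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:HB}}

Here $\ell=\mu(1-\beta)^2-\alpha(1+\beta)$ and $r=\mu\beta>0$, so
\[
\ell+8r=(1+\beta)(H_1-\alpha),\qquad \ell+2\alpha\sqrt{\lambda r}=\big(1+\beta-2\sqrt{\mu\lambda\beta}\big)(H_2-\alpha).
\]
If $H_1\le\alpha<\bar\alpha$, case (i) of Lemma \ref{lem:tests} applies. Next, $1+\beta-2\sqrt{\mu\lambda\beta}\ge(1-\sqrt\beta)^2>0$, whence $H_2\le\mu(1+\sqrt\beta)^2\le2(1+\beta)/m$. So $\alpha<H_2$ implies $c_m>0$, and case (ii) applies. Proposition \ref{prop:main} completes the proof. \qed

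\subsection{Proof of Theorem \ref{thm:NAG}}

Both polynomials in \eqref{eq:NAGpoly} are convex and positive at $\alpha=0$. At $\alpha=\mu$ both equal $-\mu\beta(1+\beta)(1-\mu\lambda)\le0$. Hence $N_0,N_1\in(0,\mu]$.

The polynomial $\ell+8r$ decreases on $[0,2\mu]$, where its derivative is at most $4\beta(1+\beta)-(1+7\beta+2\beta^2)<0$. Since $\bar\alpha\le2/L\le2\mu$, case (i) of Lemma \ref{lem:tests} applies when $N_1\le\alpha<\bar\alpha$.

We have $\ell>0$ on $[0,N_0)$ and $\ell\le0$ on $[N_0,\mu]$. So the zeros of the continuous function $\ell+2\alpha\sqrt{\lambda r}$ on $[0,\mu]$ are exactly the solutions of $\ell^2=4\lambda\alpha^2r$ in $[N_0,\mu]$. This function is positive at $0$ and nonpositive at $\mu$. Thus $N_2$ exists, is at most $\mu$, and is its first zero. For $0<\alpha<N_2$ we also have $r>0$ and $\alpha m<1$, hence $c_m>1$, and case (ii) applies. Proposition \ref{prop:main} completes the proof. \qed

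\subsection{Proof of Proposition \ref{prop:converse}}

We take $x^\star=0$. If $c_L\le0$, let $f(z)=L\|z\|^2/2$. By \eqref{eq:factor}, $z_k=\zeta^kz_0$ is a trajectory whenever $\zeta\ne0$ is a real root of
\[
a_L(\zeta+1)^2+b_L(\zeta^2-1)+c_L(\zeta-1)^2 .
\]
This polynomial has leading coefficient $4$ and value $4c_L\le0$ at $-1$. It therefore has a root $\zeta\le-1$, and the corresponding trajectory with $z_0\neq0$ does not converge.

Suppose now that $c_L>0$ and $B\le E-2\sqrt{AC}$. We construct a slow sequence that respects the sector bound, and then a function that generates it.

\textbf{The sequence.} Take $\theta=B$. Since $0<B<E$, \eqref{eq:det} still gives $P\succ0$, and
\[
W_k=\|\sqrt A\,s+\sqrt C\,w\|^2+\big(E-B-2\sqrt{AC}\big)\ip{s}{w}.
\]
Choose $\omega\in(0,\pi)$ with $\sqrt A(1+\cos\omega)=\sqrt C(1-\cos\omega)$. Identify a plane in $\mathbb{R}^n$ with $\mathbb{C}$, put $z_k=e^{ik\omega}/k$, and define $y_k$ and $u_k$ by \eqref{eq:AGD} for $k\ge2$. The identity \eqref{eq:key} holds, since it used only \eqref{eq:AGD}. We have
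\[
s=2(1+\cos\omega)z_k+O(k^{-2}),\qquad w=-2(1-\cos\omega)z_k+O(k^{-2}).
\]
So the first term of $W_k$ is $O(k^{-4})$, and the second is nonpositive for large $k$.

Both $V_k$ and $\|y_k\|^2$ are fixed linear combinations of $k^{-2}$, $k^{-1}(k-1)^{-1}$ and $(k-1)^{-2}$. Each thus has an expansion $\gamma k^{-2}+\gamma'k^{-3}+O(k^{-4})$, and its increment is $-2\gamma k^{-3}+O(k^{-4})$. In both cases $\gamma>0$, because $P\succ0$ and $|1+\beta_2-\beta_2e^{-i\omega}|\ge1$. Consequently there is a $K$ such that, for $k\ge K$, the norms $\|y_k\|$ decrease strictly to $0$ and the right side of \eqref{eq:key} is negative.

\textbf{The function.} With $\delta=(L-m)/2$ we have
\begin{equation}\label{eq:disc}
\ip{my-u}{Ly-u}=\|u-y/\mu\|^2-\delta^2\|y\|^2 .
\end{equation}
So $d_k=u_k-y_k/\mu$ satisfies $\|d_k\|<\delta\|y_k\|$ for $k\ge K$. Choose pairwise disjoint closed balls $D_k$, centered at $y_k$ and of positive radius $\varrho_k\le\|y_k\|/2$, such that $\|d_k\|\le\delta\|y\|$ for all $y\in D_k$.

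Take any nonzero smooth function on $\mathbb{R}^n$ with compact support, and a point where the norm of its gradient is largest. Move that point to $y_k$, then rotate, shrink and multiply by a constant. This gives a smooth $\psi_k$ supported in $D_k$ with $\nabla\psi_k(y_k)=d_k$ and $\|\nabla\psi_k\|\le\|d_k\|$ everywhere. Set
\[
f(y)=\frac{\|y\|^2}{2\mu}+\sum_{k\ge K}\psi_k(y).
\]
The sum is locally finite away from $0$, and there $\|\nabla f(y)-y/\mu\|\le\delta\|y\|$. On $D_k$ we have $|\psi_k(y)|\le\varrho_k\|d_k\|\le\delta\|y\|^2$. Hence $f$ is continuously differentiable, with $\nabla f(0)=0$. By \eqref{eq:disc} it satisfies \eqref{eq:RC}. In particular it increases along rays from $0$, so $0$ is its minimizer. Finally $\nabla f(y_k)=u_k$ for $k\ge K$. Thus AGD started from $z_{K-1},z_K$ follows the sequence $z_k$, and $\|z_k\|=1/k$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

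Suppose that $V_k\le V_0$, which is true for $k=0$. Since $(1+\beta_2)^2+\beta_2^2\le5$,
\[
\|y_k-x^\star\|^2\le5\|\phi_k-\phi_*\|^2\le5\,\cond(P)\|\phi_0-\phi_*\|^2\le\epsilon^2\|x^\star\|^2 .
\]
So \eqref{eq:sector} holds at $y_k$, and $V_{k+1}\le\rho^2V_k\le V_0$ as in Appendix \ref{app:main}. Both claims follow by induction. \qed

\end{document}
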